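# Robust Recourse Is Decidable for Two Features but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution provides *recourse* if it points toward a feasible change of the input that yields the desired outcome, and it is *robust* if it is continuous. Fokkema, de Heide and van Erven (2023) characterized the models for which both properties can hold when the user changes a single feature, and asked for an extension to several features. We answer this question for semialgebraic models, which include ReLU networks. When at most two features change at a time, robust recourse exists exactly when a finite system of constrained equations in a free group has a solution. This criterion is decidable in every input dimension. With three features no decidable criterion exists, even for ReLU classifiers with six inputs under which every user has recourse. More generally, for every closed semialgebraic cone of allowed moves, the problem is decidable if and only if the cone has dimension at most two.

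## 1 Introduction

An explanation of a model $f:\mathcal X\to\mathbb R$, with $\mathcal X\subseteq\mathbb R^d$, is often meant to tell a user how to obtain a better decision. In the framework of Fokkema et al. (2023), a user at $x$ has a utility $u_f$, a threshold $\tau$, a budget $\delta>0$ and a cone $D\subseteq\mathbb R^d$ of allowed moves. The acceptable outcomes are

$$T(x)=\{y\in\mathcal X:\ y-x\in D,\ \|y-x\|\le\delta,\ u_f(x,y)\ge\tau\}.$$

Standard utilities are the *class utility* $f(y)$ and the *gain utility* $f(y)-f(x)$. The cone may be all of $\mathbb R^d$, the set $D_k$ of vectors with at most $k$ nonzero entries, or the set of nonnegative multiples of prescribed directions.

An attribution $\varphi:\mathcal X\to\mathbb R^d$ is *recourse sensitive* if, whenever $T(x)\neq\emptyset$,

$$\varphi(x)=\alpha\,(y-x)\qquad\text{for some }\alpha>0\text{ and }y\in T(x).$$

We say that *robust recourse exists* if some continuous $\varphi$ is recourse sensitive.

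**From one feature to several.** Fokkema et al. showed that robust recourse can fail to exist, and determined exactly when this happens for $D_1$. Their Section 7 poses the extension to multiple features as an open direction. The difficulty they identify is that the available directions form an infinite set with little structure. With one feature, a continuous direction must be locally constant. With two, it can rotate, and choices that are consistent locally may be inconsistent globally.

**Our results.** Two-sparse directions form a finite graph, whose universal cover is a tree. We use this tree to give an exact, finite criterion for robust recourse (Theorem 2.4), and we show that the criterion is decidable (Theorem 2.5). With three features, the directions fill a surface in which a classifier can open and close holes. Two such holes suffice to encode integer multiplication (Theorem 3.1). The two arguments meet and classify every semialgebraic cone of moves (Theorem 3.3).

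**Contributions.**

- We characterize and decide robust recourse for two-feature changes in any input dimension. No convexity, margin or general-position assumption is needed.
- We prove that the threshold is sharp. For three features, the problem is undecidable for ReLU classifiers, and the best Lipschitz constant of the recommended direction has no computable bound.
- We show that free-group equations are unavoidable in the two-feature criterion.
- We show that the threshold drops by one when the explanation must give the target point and not only its direction.

### 1.1 Related work

**Limits of explanations.** The closest work is Fokkema et al. (2023), who give impossibility examples and sufficient conditions for multi-feature changes, but no characterization. Their one-feature criterion does not need the model to be semialgebraic, whereas our algorithm does. Bilodeau et al. (2024) prove impossibility results for complete and linear attributions. Artelt et al. (2026) study the hardness of computing a counterfactual at a single input. For semialgebraic models that pointwise problem is always decidable, so the obstruction studied here comes from continuity.

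**Continuous selections.** We use the successive-approximation scheme of Michael (1956). Selection theorems in tree-like spaces are known (Markin, 2006). Replacing a set-valued map by its lower limit is the refinement step familiar from Whitney-type problems (see Fefferman and Kollár, 2013). Our sets of directions can be disconnected and can contain cycles, so convex selection theorems do not apply to them directly. We reduce these additional choices to equations in free groups, which are decidable by Makanin (1982) and, with constraints, by Diekert et al. (2005).

**Differences from prior work: spheres vs. planar patches.** Čadek et al. (2014) encode Diophantine equations in extension problems for maps into simply connected spaces, such as spheres. Our reduction has to work in $\mathbb R^3$ and inside an arbitrarily small patch of directions. It therefore uses fundamental groups, together with an encoding of multiplication due to Büchi and Senger (1988) and adapted to groups by Ciobanu and Garreta (2022).

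### 1.2 Notation and terminology

The Euclidean norm is $\|\cdot\|$, and the maximum norm on $\mathbb R^2$ is $|\cdot|$. Cones are closed and semialgebraic and contain $0$, but need not be convex. Note that $\dim D_k=k$ for $k\le d$.

An instance is *tame* if the graph $\{(x,y):x\in\mathcal X,\ y\in T(x)\}$ is a closed semialgebraic subset of $\mathbb R^{2d}$. This covers ReLU networks on closed semialgebraic domains with either standard utility. In algorithmic statements, semialgebraic sets are given by first-order formulas with rational coefficients. Quantifier elimination, cylindrical decomposition and triangulation are effective for such sets (Basu et al., 2006).

A *selection* of a set-valued map $E$ is a continuous map $s$ with $s(x)\in E(x)$ for all $x$. Graphs have edges of unit length, and a *subtree* is a connected subset of a tree. We use the *Helly property*: finitely many pairwise intersecting subtrees have a common point.

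## 2 Existence of robust recourse with two features

We first discard the length of the attribution. Define

$$G=\{v\in D:\|v\|=1\},\qquad B=\{x:\ T(x)\ne\emptyset,\ x\notin T(x)\},$$

$$E(x)=\Big\{\frac{y-x}{\|y-x\|}:\ y\in T(x)\Big\}\subseteq G\qquad(x\in B).$$

For a tame instance, each $E(x)$ is nonempty and compact.

**Lemma 2.1.** *A tame instance admits robust recourse if and only if $E$ has a selection on $B$.*

*Proof.* A recourse-sensitive $\varphi$ does not vanish on $B$. If it is continuous, then $\varphi/\|\varphi\|$ is a selection.

Conversely, let $s$ be a selection. The sets $R=\{x:T(x)\neq\emptyset\}$ and $O=\{x:x\in T(x)\}$ are closed, because the graph of $T$ is closed and moves are bounded. Put $\varphi=0$ on $O$ and $\varphi(x)=\min\{1,\operatorname{dist}(x,O)\}\,s(x)$ on $B=R\setminus O$. This map is continuous on $R$, and Tietze's theorem extends it to $\mathcal X$. ∎

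For the rest of this section, assume $\dim D\le2$. Then $G$ is compact, semialgebraic and of dimension at most one, so a triangulation identifies it with a finite graph. Enlarging the graph does not affect the selections of $E$. We may thus assume that it is connected and has an edge.

Let $\pi:\widetilde G\to G$ be the universal cover. The space $\widetilde G$ is a tree, and the deck group $F$ is a finitely generated free group acting on it by isometries.

### 2.1 An exact characterization

For $\sigma\subseteq B$, a *sheet* over $\sigma$ is a connected component $W$ of

$$\widetilde E_\sigma=\{(x,p)\in\sigma\times\widetilde G:\ \pi(p)\in E(x)\}.$$

We write $W(x)$ for its fiber over $x$ and $H_W\le F$ for its stabilizer.

**Lemma 2.2.** *One can compute a semialgebraic homeomorphism that identifies $B$ with the union of a set $\Sigma$ of open simplices of a finite complex, such that:*

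1. *For every sheet $W$ over $\sigma\in\Sigma$ and every $x\in\sigma$, the fiber $W(x)$ is a nonempty closed subtree.*
2. *The sheets over each $\sigma$ form finitely many $F$-orbits. One can compute a representative $W$ of each orbit, called a* branch, *together with finitely many generators of $H_W$ and a formula for the part of $W$ in any given finite subgraph of $\widetilde G$.*
3. *One can compute a finite subgraph $Q\subseteq\widetilde G$ such that all fibers of every branch $W$ lie in $H_WQ$.*

The proof is in Appendix A.1.

Write $\sigma\le\mu$ if $\sigma$ is a face of $\mu$, allowing equality. For a sheet $W$ over $\mu$ and $x\in\sigma\le\mu$, define the *lower limit*

$$W^*(x)=\{p\in\widetilde G:\ \operatorname{dist}(p,W(y_n))\to0\text{ for every sequence }y_n\to x\text{ in }\mu\}.$$

The distance to a subtree is convex and 1-Lipschitz, so $W^*(x)$ is a closed subtree, possibly empty. It is $H_W$-invariant. If $x\in\mu$, constant sequences show that $W^*(x)\subseteq W(x)$.

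**Definition 2.3 (Certificate).** A *certificate* consists of a branch $W_\sigma$ over each $\sigma\in\Sigma$ and an element $g_{\sigma\mu}\in F$ for each pair $\sigma\le\mu$ in $\Sigma$, such that

$$g_{\sigma\mu}\,g_{\mu\nu}=g_{\sigma\nu}\qquad\text{whenever }\sigma\le\mu\le\nu,\tag{C1}$$

$$g_{\sigma\mu}W_\mu^*(x)\cap g_{\sigma\nu}W_\nu^*(x)\neq\emptyset\qquad\text{whenever }\sigma\le\mu,\ \sigma\le\nu,\ x\in\sigma.\tag{C2}$$

**Theorem 2.4.** *A tame instance with $\dim D\le2$ admits robust recourse if and only if it has a certificate.*

*Sketch of proof.* A selection lifts to $\widetilde G$ near each simplex. The lifts determine the branches, and comparing neighboring lifts gives the elements $g_{\sigma\mu}$.

Conversely, (C1) lets us compare the chosen branches consistently. By (C2) and the Helly property, their lower limits have a common point above each $x$. The key step is to show that, in a tree, the set of these common points is already lower semicontinuous in $x$. Successive averaging then produces a selection. Appendix A.2 gives the full proof. ∎

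**Interpreting the criterion.** For one feature, the directions are $2d$ points, which we join into a tree. The group $F$ is trivial, and (C2) says that incident simplices use the same signed coordinate. For two fixed features, $G$ is a circle and $F=\mathbb Z$, so (C1) is a linear system for winding numbers. When any two of the $d$ features may change, $G$ consists of the coordinate great circles and $F$ has rank $2d^2-4d+1$. For $d\ge3$ this group is not commutative: the order in which features enter and leave a recommendation matters.

### 2.2 Deciding the criterion

**Theorem 2.5.** *There is an algorithm that, given $d$, a cone $D\subseteq\mathbb R^d$ with $\dim D\le2$ and a tame instance, decides whether robust recourse exists.*

Although (C2) ranges over infinitely many inputs, it is equivalent to requiring that $g_{\sigma\mu}^{-1}g_{\sigma\nu}$ lie in a computable Boolean combination of double cosets. Equations with such constraints are decidable in free groups. The proof is in Appendix A.3.

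## 3 Undecidability and the sharp threshold

### 3.1 Three features can encode arithmetic

**Theorem 3.1.** *From a polynomial $P$ with integer coefficients, one can compute a box $\mathcal X\subset\mathbb R^6$ and a ReLU network $f:\mathcal X\to[-1,1]$ with rational weights that have the following properties. For the class utility with $\tau=0$, the budget $\delta=6$, and every cone $D\supseteq\{0\}^3\times\mathbb R^3$:*

1. *$T(x)\neq\emptyset$ for every $x\in\mathcal X$;*
2. *robust recourse exists if and only if $P$ has an integer zero.*

*Both statements persist if $f$ is replaced by any $\tilde f$ that differs from $f$ by less than $1$ at every point. For $f$, statement 2 also holds with the gain utility and any $\tau\in(0,2]$.*

The existence of an integer zero is undecidable (Matiyasevich, 1970). Robust recourse is therefore undecidable for three fixed actionable features, and for $k$-sparse changes with any $k\ge3$.

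*Sketch of proof.* The first three coordinates contain a two-dimensional complex whose edges represent unknowns. The attribution in the last three coordinates defines a map from this complex to a plane. The network forces the map to avoid two holes on some faces and only one hole on the others. A face of the first kind imposes an equation in the free group of rank two. A face of the second kind imposes a condition on one winding number. Together these conditions express multiplication. Appendices B.1–B.3 give the full proof. ∎

Even when robust recourse exists, it may have to turn extremely quickly.

**Corollary 3.2.** *Consider the instances of Theorem 3.1 with the class utility. If $P$ has an integer zero, then some continuous recourse-sensitive $\varphi$ has a direction $\varphi/\|\varphi\|$ that is Lipschitz on the face $\{x_6=0\}$ of $\mathcal X$. No computable function of the instance bounds the infimum of these Lipschitz constants.*

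### 3.2 A dichotomy for all cones of moves

**Theorem 3.3.** *Fix $d$ and a cone $D\subseteq\mathbb R^d$. The existence of robust recourse for tame instances with cone $D$ is decidable if and only if $\dim D\le2$.*

The next result shows that any decision procedure for two features must solve equations in free groups.

**Proposition 3.4.** *From a finite system of equations in the free group of rank two, one can compute a tame instance with $d=3$ and $D=D_2$ that admits robust recourse if and only if the system is solvable.*

A *robust counterfactual map* is a selection of $T$ itself on $\{x:T(x)\ne\emptyset\}$.

**Corollary 3.5.** *Fix $d\ge3$ and a cone $D\subseteq\mathbb R^d$. The existence of a robust counterfactual map for tame instances with cone $D$ is decidable if and only if $\dim D\le1$.*

These three results are proved in Appendix B.4. Their hard instances use general continuous semialgebraic utilities, while Theorem 3.1 uses the standard ones.

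## 4 Conclusion

For tame instances, a checkable characterization of robust recourse extends from one feature to two, and no further. The dividing line is whether the allowed directions form a graph or contain a surface. Beyond it, a decidable exact criterion requires further restrictions on the instance.

We have not determined the complexity of the two-feature problem. We also do not know whether the six inputs in Theorem 3.1 can be reduced to three, as they can for general utilities.

## A Omitted details for Section 2

### A.1 Proof of Lemma 2.2

Identify each edge $e$ of $G$ with $[0,1]$, and let $E_e\subseteq B\times[0,1]$ be the part of the graph of $E$ on that edge. Take a cylindrical decomposition of $\mathbb R^d\times\mathbb R$ adapted to all the sets $E_e$, to $B\times\{0\}$ and to $B\times\{1\}$. Map $\mathbb R^d$ onto the open unit ball by $x\mapsto x/(1+\|x\|)$, and triangulate the closed ball compatibly with the images of the base cells. Let $\Sigma$ consist of the open simplices in the image of $B$.

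Fix $\sigma\in\Sigma$. Since the fibers of $E$ are closed, the part of $E_e$ over $\sigma$ is a finite disjoint union of *bands*

$$\{(x,t):\ x\in\sigma,\ \ell_-(x)\le t\le\ell_+(x)\},$$

with $\ell_-\le\ell_+$ continuous and semialgebraic. A band contains a given endpoint of $e$ either for all $x\in\sigma$ or for none. If it contains both endpoints, it equals $\sigma\times e$. Let $G_\sigma$ be the subgraph of vertices and edges contained in $E(x)$. It does not depend on $x\in\sigma$.

The lifts of the bands form a locally finite cover of $\widetilde E_\sigma$ by closed connected sets. Two distinct lifted bands meet only if both contain $\sigma\times\{v\}$ for some vertex $v$. Hence every sheet is of one of two kinds:

- a single lifted band containing no vertex, whose stabilizer is trivial;
- the union of all lifted bands that contain a vertex of a fixed component $\widetilde C$ of $\pi^{-1}(G_\sigma)$.

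In the second case, the stabilizer is that of $\widetilde C$. It is a conjugate of the fundamental group of the component $\pi(\widetilde C)$ of $G_\sigma$, and a spanning tree of that component gives generators. This description proves statements 1 and 2.

For each branch $W$ and each band onto which part of $W$ projects, choose one lift $\beta\subseteq W$. Let $Q$ consist of the edges carrying these finitely many lifts. If another lift $g\beta$ lies in $W$, then $gW$ meets $W$, so $g\in H_W$. This proves statement 3. ∎

### A.2 Full proof of Theorem 2.4

By Lemma 2.1, it suffices to show that a selection exists if and only if a certificate does.

Let $U_\sigma$ be the union of all $\mu\in\Sigma$ with $\mu\ge\sigma$. This set is open in $B$ and star-shaped about any point of $\sigma$, hence contractible. If $\sigma\le\mu$, then $U_\mu\subseteq U_\sigma$.

**From a selection to a certificate.** A selection $s$ has a continuous lift $s_\sigma:U_\sigma\to\widetilde G$. Its graph over $\sigma$ is connected, so it lies in one sheet. After applying a deck transformation, we may assume that this sheet is a branch $W_\sigma$.

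For $\sigma\le\mu$, there is a unique $g_{\sigma\mu}\in F$ with $s_\sigma=g_{\sigma\mu}s_\mu$ on the connected set $U_\mu$. Uniqueness gives (C1). For $y\in\mu$ we have $s_\sigma(y)\in g_{\sigma\mu}W_\mu(y)$. By continuity, $s_\sigma(x)\in g_{\sigma\mu}W_\mu^*(x)$ for all $x\in\sigma$ and all $\mu\ge\sigma$. This gives (C2).

**From a certificate to a selection.** We proceed in four steps.

*Step 1: charts.* Let $p$ assign a point or a subset of $\widetilde G$ to each point of an open subset of $B$. Its expression in the chart $\sigma$ is

$$p^\sigma(y)=g_{\sigma\mu}\,p(y)\qquad(y\in\mu,\ \mu\ge\sigma).$$

By (C1), $g_{\sigma\sigma}=1$ and $p^\sigma=g_{\sigma\mu}p^\mu$ on $U_\mu$. A point-valued $p$ is therefore continuous at $x$ in one chart containing $x$ if and only if it is continuous at $x$ in all of them. Call $p$ *coherent* if it is continuous in every chart. In that case $\pi\circ p$ is continuous.

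Put $V(x)=W_\sigma(x)$ for $x\in\sigma$. It suffices to find a coherent $p$ on $B$ with $p(x)\in V(x)$, since $\pi\circ p$ is then a selection.

*Step 2: the common lower limit.* For $x\in\sigma$, define

$$L(x)=\bigcap_{\mu\ge\sigma}g_{\sigma\mu}W_\mu^*(x).$$

By (C2) and the Helly property, $L(x)$ is a nonempty closed subtree. The term $\mu=\sigma$ shows that $L(x)\subseteq V(x)$. Since $\Sigma$ is finite, (C1) gives, for every $x\in U_\sigma$,

$$L^\sigma(x)=\{p:\ \operatorname{dist}(p,V^\sigma(y_n))\to0\text{ for every sequence }y_n\to x\text{ in }U_\sigma\}.\tag{1}$$

*Step 3: semicontinuity.* Fix $\sigma$ and $q\in\widetilde G$. We claim that, for $x\in U_\sigma$,

$$\operatorname{dist}(q,L^\sigma(x))=\psi(x):=\limsup_{y\to x}\operatorname{dist}(q,V^\sigma(y)),\tag{2}$$

where $y=x$ is allowed in the upper limit. In particular, the left side is upper semicontinuous in $x$.

The inequality $\ge$ follows from (1) and the triangle inequality. For the reverse inequality, pick $p\in L^\sigma(x)$ and put $m=\operatorname{dist}(q,p)$. If $m\le\psi(x)$, we are done. Otherwise let $p'$ be the point of the segment $[q,p]$ at distance $\psi(x)$ from $q$.

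Fix $\varepsilon>0$. For $y$ near $x$, the following three subtrees intersect pairwise:

- the set $V^\sigma(y)$;
- the closed ball about $q$ of radius $\psi(x)+\varepsilon$;
- the closed ball about $p$ of radius $m-\psi(x)+\varepsilon$.

They therefore share a point $v$. In a tree, $p'$ lies on $[q,v]$ or on $[p,v]$. In either case $\operatorname{dist}(p',v)\le\varepsilon$. Thus $p'\in L^\sigma(x)$ by (1), which proves (2).

*Step 4: successive approximation.* We construct coherent maps $p_n$ on $B$ such that, for all $x$,

$$\operatorname{dist}(p_n(x),L(x))<2^{-n},\qquad \operatorname{dist}(p_n(x),p_{n-1}(x))<2^{-n+1}.\tag{3}$$

The second condition is omitted for $n=0$.

Given $x\in\sigma$, choose $q\in L(x)$. If $n\ge1$, choose it at distance less than $2^{-n+1}$ from $p_{n-1}(x)$, which is possible by induction. The map that equals the constant $q$ in the chart $\sigma$ is coherent. By Step 3 and the coherence of $p_{n-1}$, it satisfies (3) on a neighborhood of $x$.

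Take a locally finite partition of unity $(\theta_i)$ subordinate to these neighborhoods, with corresponding local maps $q_i$. Let $p_n(x)$ minimize

$$v\mapsto\sum_i\theta_i(x)\operatorname{dist}(v,q_i(x))^2.$$

In a complete tree this barycenter is unique, commutes with isometries, is continuous in the weights and points, and lies in the convex hull of the points of positive weight (Sturm, 2003). Hence $p_n$ is coherent. For fixed $x$, each inequality in (3) defines a subtree, so $p_n$ satisfies (3).

By (3), the maps $p_n$ converge uniformly in every chart. The limit is coherent and takes its values in the closed sets $L(x)\subseteq V(x)$. ∎

### A.3 Proof of Theorem 2.5

A subset of a free group is *rational* if it is the image of a regular language. We use the following result.

**Theorem A.1 (Diekert, Gutiérrez and Hagenah, 2005).** *In a finitely generated free group, it is decidable whether a given Boolean combination of equations and of constraints $X\in\mathcal R$ has a solution, where each $\mathcal R$ is a rational set given by a finite automaton.*

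There are finitely many choices of branches, so fix one. Condition (C1) is a finite system of equations. It remains to express (C2) by rational constraints.

Fix $\mu,\nu\ge\sigma$, and let $H$ and $H'$ be the stabilizers of $W_\mu$ and $W_\nu$. Introduce the unknown $g=g_{\sigma\mu}^{-1}g_{\sigma\nu}$. Then (C2) reads

$$W_\mu^*(x)\cap gW_\nu^*(x)\ne\emptyset\qquad\text{for all }x\in\sigma.\tag{4}$$

The set $S=\{\xi\in F:Q\cap\xi Q\neq\emptyset\}$ is finite and computable. For $\xi\in S$, let

$$X_\xi=\{x\in\sigma:\ (W_\mu^*(x)\cap Q)\cap\xi\,(W_\nu^*(x)\cap Q)\ne\emptyset\}.$$

Whether a point of $Q$ lies in $W^*(x)$ depends only on the part of $W$ on the finitely many edges that meet $Q$. It is a first-order condition. Hence $X_\xi$ is a computable semialgebraic set.

We claim that the intersection in (4) is nonempty at $x$ if and only if $x\in X_\xi$ for some $\xi\in S\cap HgH'$.

The sets $HQ$ and $H'Q$ are closed, so by Lemma 2.2 they contain $W_\mu^*(x)$ and $W_\nu^*(x)$ respectively. By invariance, a point of the intersection can be written as $hq=gh'q'$, where $h\in H$, $h'\in H'$, $q\in W_\mu^*(x)\cap Q$ and $q'\in W_\nu^*(x)\cap Q$. Then $\xi=h^{-1}gh'$ has the required properties. Conversely, if $q=\xi q'$ witnesses $x\in X_\xi$ and $\xi=h^{-1}gh'$, then $hq=gh'q'$ lies in the intersection.

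It follows that (4) is equivalent to

$$g\in\bigcup_{S'}\ \bigcap_{\xi\in S'}H\xi H',$$

where $S'$ ranges over the subsets of $S$ with $\bigcup_{\xi\in S'}X_\xi=\sigma$. Quantifier elimination lists these subsets. Each $H\xi H'$ is rational, with an automaton obtained from the generators of $H$ and $H'$. Theorem A.1 now decides whether a certificate exists, and Theorem 2.4 completes the proof. ∎

## B Omitted details for Section 3

### B.1 From polynomials to maps that avoid two points

Let $F(a,b)$ be the free group on $a,b$, and let $e_a,e_b:F(a,b)\to\mathbb Z$ be the exponent sums. A *system* is a finite list of conditions of the forms

$$\gamma=1,\qquad e_a(\gamma)=0,\qquad e_b(\gamma)=0,$$

where each $\gamma$ is a nonempty word in $a$, $b$, unknowns and their inverses. The next lemma is essentially due to Büchi and Senger (1988) and Ciobanu and Garreta (2022). We include its short proof.

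**Lemma B.1.** *From $P$ one can compute a system that is solvable if and only if $P$ has an integer zero.*

*Proof.* With auxiliary variables, rewrite $P=0$ as a list of equations $m=1$, $m+n=p$ and $mn=p$. In a free group, the centralizer of a nontrivial element that is not a proper power is the cyclic group it generates.

Represent the integer $m$ by an unknown $X_m$ with $[X_m,a]=1$, so that $X_m=a^m$. The first two kinds of equation become $X_m=a$ and $X_mX_n=X_p$. For $mn=p$, take new unknowns $X',X''$ and require

$$[X',ab]=1,\qquad e_a(X'X_n^{-1})=0,$$

$$[X'',X_mb]=1,\qquad e_b(X''X'^{-1})=0,\qquad e_a(X''X_p^{-1})=0.$$

Neither $ab$ nor $a^mb$ is a proper power, since $e_b$ equals $1$ on both. The conditions therefore say that $X'=(ab)^n$, $X''=(a^mb)^n$ and $mn=p$. ∎

**The complex.** Given a system, take disjoint oriented segments $I_x$, one for each letter $x$, meaning each unknown and each of $a,b$. For a condition with word $x_1^{\epsilon_1}\cdots x_n^{\epsilon_n}$, take a disc whose boundary is divided into $2n$ sides. Glue alternate sides, in order, to $I_{x_1},\dots,I_{x_n}$ with orientations $\epsilon_1,\dots,\epsilon_n$. Call the remaining sides *free*.

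Let $K$ be the resulting complex, and define three subcomplexes:

- $A$ consists of all endpoints of segments, all free sides, $I_a$ and $I_b$.
- $K_a$ consists of all segments and free sides, together with the discs of the conditions $\gamma=1$ and $e_a(\gamma)=0$.
- $K_b$ is defined in the same way with $e_b$.

The complex $K$ embeds piecewise linearly in $\mathbb R^3$. A neighborhood of each segment is a book of rectangular pages with that segment as its spine. Place these books and a shrunken copy of each disc disjointly in $\mathbb R^3$. Join the outer edge of each page to the matching side of its disc by a thin ribbon, adding a half twist if the orientation requires it. The ribbons can follow disjoint polygonal arcs in the connected complement of the books and discs. This construction is effective and can be carried out with rational vertices.

**The target.** Let $\Delta_a=[0,2]^2$ and $\Delta_b=[-2,0]^2$, with centers $p_a$ and $p_b$. Put

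$$Y=\partial\Delta_a\cup\partial\Delta_b,\qquad Y_a=Y\cup\Delta_b,\qquad Y_b=Y\cup\Delta_a.$$

Both $Y$ and $\mathbb R^2\setminus\{p_a,p_b\}$ have fundamental group $F(a,b)$ at $0$, generated by the two boundary loops. Both $Y_a$ and $\mathbb R^2\setminus\{p_a\}$ have fundamental group $\mathbb Z$, and the inclusions induce $e_a$. The same holds for $b$.

Let $h:A\to Y$ be a rational piecewise linear map that traverses the loop $a$ on $I_a$ and the loop $b$ on $I_b$, and equals $0$ elsewhere.

**Lemma B.2.** *If the system is solvable, then $h$ has a continuous extension $s$ to $K$ with $s(K_a)\subseteq Y_a$ and $s(K_b)\subseteq Y_b$. Conversely, if $h$ has a continuous extension $s:K\to\mathbb R^2$ with $p_a\notin s(K_a)$ and $p_b\notin s(K_b)$, then the system is solvable.*

*Proof.* Given a solution, map the segment of each unknown to a loop in $Y$ representing its value. The boundary of each disc then represents the value of its word. According to the type of the condition, this loop contracts in $Y$, $Y_a$ or $Y_b$. Extend over the disc by such a contraction.

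Conversely, $s$ maps every segment to a loop at $0$ in the twice-punctured plane. Assign to each unknown the class of its loop. The disc of a condition $\gamma=1$ avoids both punctures, so that condition holds. The disc of a condition $e_a(\gamma)=0$ avoids $p_a$, so that condition holds too. The case of $e_b$ is symmetric. ∎

### B.2 A piecewise linear penalty

We next replace the conditions of Lemma B.2 by a penalty with a fixed margin.

Take a rational cube $Z\supseteq K$ in $\mathbb R^3$. Triangulate it so that $A$, $K_a$ and $K_b$ are subcomplexes and $h$ is affine on each simplex of $A$. After one barycentric subdivision, each of these subcomplexes is *full*: it contains every simplex whose vertices it contains.

Let $\lambda_v:Z\to[0,1]$ be the barycentric coordinate of the vertex $v$. For $J\in\{A,K_a,K_b\}$, put

$$\omega_J=\sum_{v\notin J}\lambda_v,\qquad \bar h=\sum_{v\in A}\lambda_v\,h(v).$$

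Then $\omega_J=0$ on $J$, $\bar h=h$ on $A$, and $|\bar h|\le2$. For $(z,w)\in Z\times\mathbb R^2$, define

$$\Pi(z,w)=\max\Big\{0,\ \ 1-|w-p_a|-256\,\omega_{K_a}(z),\ \ 1-|w-p_b|-256\,\omega_{K_b}(z),\ \ |w-\bar h(z)|-\tfrac14-256\,\omega_A(z)\Big\}.$$

This function is 1-Lipschitz in $w$ for the maximum norm. After dilating $Z$ and its triangulation by a computable integer, we may also assume that it is $\frac1{96}$-Lipschitz in $z$.

**Lemma B.3.** *The penalty has the following properties.*

1. *For each $z\in Z$, there is $w\in Y$ with $\Pi(z,w)=0$.*
2. *If the system is solvable, there is a continuous $c:Z\to[-2,2]^2$ with $\Pi(z,c(z))=0$ for all $z$. If all conditions have the form $\gamma=1$, we may also require $c(K)\subseteq Y$.*
3. *If a continuous $s:K\to\mathbb R^2$ satisfies $\Pi(z,s(z))\le\frac14$ on $K$, then the system is solvable.*

*Proof.* Define a continuous map $r:Z\to Z$ by

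$$\lambda_v(r(z))=\frac{(\lambda_v(z)-\frac1{64})_+}{N(z)},\qquad N(z)=\sum_v\big(\lambda_v(z)-\tfrac1{64}\big)_+ .$$

At most four coordinates are nonzero, so $N\ge\frac{15}{16}$. Consequently,

$$\sum_v\big|\lambda_v(r(z))-\lambda_v(z)\big|\le2(1-N(z))\le\tfrac18,\qquad |\bar h(r(z))-\bar h(z)|\le\tfrac14 .$$

By fullness, $\omega_J(z)\le\frac1{64}$ implies $r(z)\in J$.

Let $s:Z\to[-2,2]^2$ be any map, continuous or not, with $s|_A=h$, $s(K_a)\subseteq Y_a$ and $s(K_b)\subseteq Y_b$. We claim that $\Pi(z,w)=0$ for $w=s(r(z))$. Consider the term of $\Pi$ that contains $\omega_J$.

- If $\omega_J(z)>\frac1{64}$, then $256\,\omega_J(z)>4$ and the term is negative.
- If $J=K_a$ and $\omega_J(z)\le\frac1{64}$, then $w\in Y_a$, so $|w-p_a|\ge1$. The case $J=K_b$ is symmetric.
- If $J=A$ and $\omega_J(z)\le\frac1{64}$, then $w=\bar h(r(z))$, so $|w-\bar h(z)|\le\frac14$.

This proves the claim. For statement 1, apply it to the map that equals $h$ on $A$ and $0$ elsewhere. For statement 2, extend the map $s$ of Lemma B.2 to $Z\to[-2,2]^2$ by Tietze's theorem, and set $c=s\circ r$. If all conditions are equations, then $K_a=K_b=K$, so $c(K)\subseteq s(K)\subseteq Y_a\cap Y_b=Y$.

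For statement 3, the hypothesis gives $|s-p_a|\ge\frac34$ on $K_a$, $|s-p_b|\ge\frac34$ on $K_b$, and $|s-h|\le\frac12$ on $A$. Extend $h-s$ from $A$ to a continuous map $\eta:K\to[-\frac12,\frac12]^2$. Then $s+\eta$ satisfies the converse part of Lemma B.2. ∎

### B.3 Full proof of Theorem 3.1 and Corollary 3.2

Construct $\Pi$ for the system of Lemma B.1. On $\mathcal X=Z\times[-2,2]^2\times[0,1]$, define

$$f(z,w,t)=\max\{-1,\ 1-32\,\Pi(z,w)-64(1-t)\}.$$

A continuous piecewise linear function on a cube is a maximum of minima of its affine pieces (Ovchinnikov, 2002). Applying this to each $\lambda_v$, we can compute a ReLU network with rational weights that equals $f$.

**Every user has recourse.** Let $x=(z,w,t)$. By Lemma B.3(1), there is a point $y=(z,w',1)$ with $f(y)=1$. The move $y-x$ lies in $D$ and has length at most $\sqrt{33}<6$.

**A zero gives robust recourse.** Take $c$ from Lemma B.3(2). The point $y(x)=(z,c(z),1)$ is continuous in $x$ and satisfies $f(y(x))=1$. It therefore lies in $T(x)$, and $\varphi(x)=y(x)-x$ is continuous and recourse sensitive.

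**Robust recourse gives a zero.** Let $\varphi$ be continuous and recourse sensitive. For $z\in Z$ and $x=(z,0,0)$, the set $T(x)$ is nonempty. Hence

$$\varphi(x)=\alpha\,(z'-z,\ w',\ t'),\qquad\alpha>0,\quad\|z'-z\|\le6,\quad f(z',w',t')>-1 .$$

The last inequality forces $\Pi(z',w')<\frac1{16}$ and $t'>\frac{31}{32}$. In particular $\varphi_6(x)>0$, so

$$s(z)=\frac{(\varphi_4(x),\varphi_5(x))}{\varphi_6(x)}$$

is continuous on $Z$. Moreover $s(z)=w'/t'$, which gives $|s(z)-w'|\le\frac2{31}$. By the Lipschitz bounds on $\Pi$,

$$\Pi(z,s(z))\le\tfrac1{16}+\tfrac6{96}+\tfrac2{31}<\tfrac15 .\tag{5}$$

By Lemmas B.3(3) and B.1, $P$ has an integer zero.

**The variants.** The argument used only two facts: feasible points with $f=1$ are acceptable, and acceptable points have $f>-1$. Both remain true for $\tilde f$.

For the gain utility, $y(x)$ maximizes $f$, so it lies in $T(x)$ whenever $T(x)\ne\emptyset$. At $x=(z,0,0)$ we have $f(x)=-1$. For $\tau\in(0,2]$, the set $T(x)$ is then nonempty and contained in $\{f>-1\}$, so the same argument applies. ∎

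*Proof of Corollary 3.2.* Approximate $c$ within $\frac1{32}$ by a Lipschitz map $\tilde c:Z\to[-2,2]^2$. Then $f(z,\tilde c(z),1)\ge0$, so $\varphi=(0,\tilde c(z)-w,1-t)$ is recourse sensitive. On $\{t=0\}$ its norm is at least $1$, so its direction is Lipschitz there.

Suppose that a computable number $\ell$ exceeds the infimum of the Lipschitz constants whenever $P$ has a zero. For such $P$, take an attribution whose direction $v=\varphi/\|\varphi\|$ is $\ell$-Lipschitz on $\{t=0\}$. At the points $(z,0,0)$ we have $v_6>\frac{31}{32\cdot6}>\frac17$. The map $s$ in (5) is therefore $56\ell$-Lipschitz, and $|s|\le3$.

By interpolation on a fine grid, one can compute a finite list of rational piecewise linear maps that approximates every such map within $\frac1{20}$. By (5), some member $\hat s$ of the list satisfies $\Pi(z,\hat s(z))\le\frac14$ on $Z$. If $P$ has no zero, no member does, by Lemma B.3(3). Testing the list by quantifier elimination would decide whether $P$ has a zero, which is impossible. ∎

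### B.4 Proofs of Theorem 3.3, Proposition 3.4 and Corollary 3.5

*Proof of Theorem 3.3.* The case $\dim D\le2$ is Theorem 2.5.

Suppose $\dim D\ge3$. Then $d\ge3$, so we may regard $K$ as a subset of $\mathbb R^d$. The set $G$ of unit vectors in $D$ has dimension at least two. A triangulation of $G$ thus gives a semialgebraic embedding $\iota:[-2,2]^2\to G$. For the system of Lemma B.1, put

$$\mathcal T=\{(z,\ z+\iota(w)):\ z\in K,\ w\in[-2,2]^2,\ \Pi(z,w)=0\}.$$

This set is compact and semialgebraic. Take $\mathcal X=\mathbb R^d$, $\delta=1$, $\tau=0$ and the utility $-\operatorname{dist}((x,y),\mathcal T)$. The graph of $T$ is then $\mathcal T$.

By Lemma B.3(1), $B=K$. The selections of $E$ are exactly the maps $\iota\circ s$, where $s:K\to[-2,2]^2$ is continuous and $\Pi(z,s(z))=0$. By Lemmas 2.1, B.3 and B.1, robust recourse exists if and only if $P$ has an integer zero. ∎

*Proof of Proposition 3.4.* For $D_2\subset\mathbb R^3$, the set $G$ is the graph of the octahedron. It contains two triangles that share exactly one vertex, so there is a semialgebraic embedding $\iota:Y\to G$. Repeat the preceding construction for the given system, with $w$ restricted to $Y$. Statements 1 and 2 of Lemma B.3 supply values in $Y$, so the same argument applies. ∎

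*Proof of Corollary 3.5.* Suppose $\dim D\le1$. Then $\{v\in D:\|v\|\le\delta\}$ is a finite union of segments, hence a finite graph. Appendix A uses only that $E$ is a semialgebraic map with nonempty closed values in a finite graph. It therefore decides whether $x\mapsto T(x)-x$ has a selection on $\{x:T(x)\ne\emptyset\}$.

Suppose $\dim D\ge2$. Choose a semialgebraic embedding $\iota$ of $[-2,2]^2$ into $\{v\in D:\|v\|\le1\}$, and define $\mathcal T$ as in the proof of Theorem 3.3. The selections of $T$ are exactly the maps $z\mapsto z+\iota(s(z))$ with $s$ continuous and $\Pi(z,s(z))=0$ on $K$. By Lemmas B.3 and B.1, one exists if and only if $P$ has an integer zero. ∎
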